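# The Price of Low Bias in Mean Estimation with Exponential Savings

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the mean of $Y\in\{0,\dots,k\}$ from $N$ adaptively requested labels when $Y$ is stochastically increasing in a score $X$. Ideal stratification with Neyman allocation has variance $V/N$, where $V=(\mathbb E\sqrt{\operatorname{Var}(Y\mid X)})^2$. We determine the smallest factor $K$ for which an estimator can guarantee mean squared error at most $KV/N+e^{-L}$, for $\log N\ll L\ll N$. The answer depends on the bias allowed. For unbiased estimators, $K=(k/2+o(1))L$. For $[0,k]$-valued estimators whose squared bias may be $b\log L$ times the ideal variance, with $0<b<e$, it is $L^{1-b/e+o(1)}$. With no constraint on bias it is $(e+o(1))\log L$, for every $k$. The constant $e$ comes from the capacity of the Poisson channel.

## 1 Introduction

A population mean must often be estimated from a few costly labels and a covariate that is observed for everyone. Simple random sampling ignores the covariate and has variance $\operatorname{Var}(Y)/N$. Stratified sampling does better when most strata are nearly pure and the labels go to the remaining ones.

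Morimoto, Goldin and Ho (2025), henceforth MGH, proposed learning the strata with an active classification algorithm. For their estimator, PartiBandits, they state a high-probability squared error bound $\tilde{\mathcal O}((\nu+\exp(-cN/\log N))/N)$, where $\nu$ is the Bayes risk. Their paper pursues three goals: exponential savings, unbiasedness, and the performance of ideal strata with Neyman allocation. The ideal variance can be of order $\nu^2/N$, so their bound does not reach it. We ask how far these three goals are compatible.

The obstacle is already present for a single threshold. Suppose that next to the class boundary there is a band of width $w$ in which a small fraction $q$ of the labels are exceptional. The band shifts the mean by $wq$, while the ideal standard error is about $w\sqrt{q/N}$. The ratio of these quantities does not depend on $w$. An estimator with remainder $e^{-L}$ must therefore attend to about $L$ possible orders of magnitude of $w$. Sampling all of them costs variance. Ignoring bands that are too faint to locate costs bias.

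### 1.1 Summary of Contributions

Call $K$ the *price* of an estimator if it is the least number for which the mean squared error is at most $KV/N+e^{-L}$ under every monotone law. We prove matching upper and lower bounds in three regimes.

| Estimators | Optimal price | For MGH's remainder, $L\sim cN/\log N$ |
|---|---|---|
| Unbiased | $(k/2+o(1))L$ | $(kc/2+o(1))N/\log N$ |
| $[0,k]$-valued, squared bias at most $(b\log L)V/N+e^{-L}$, $0<b<e$ | $L^{1-b/e+o(1)}$ | $N^{1-b/e+o(1)}$ |
| All | $(e+o(1))\log L$ | $(e+o(1))\log N$ |

First, Theorems 3 and 4 give the middle row, which is our main result. It shows that the price stays polynomial in $L$ until the permitted bias reaches about $\sqrt{e\log L}$ ideal standard errors. Second, Theorems 2 and 4 give the last row. For monotone laws this replaces $\nu$ in MGH's bound by $V\le\nu$, at the cost of a logarithm and with no margin condition. Third, Theorems 5 and 6 give the first row, so insisting on unbiasedness makes the price exponentially larger.

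## 2 Related Work

The first relevant strand is adaptive Neyman allocation (Neyman, 1934; Étoré and Jourdain, 2010; Carpentier and Munos, 2011). For fixed strata, it approaches the oracle variance asymptotically or up to additive terms that decay polynomially in $N$. Such terms leave no room for exponential savings.

The second strand concerns monotone binary responses. For $k=1$, a label request is a threshold query about a latent random variable. Jewell, van der Laan and Shiboski (2006) study asymptotically optimal designs in this model. Lau and Scarlett (2026) obtain order-optimal sample complexity over moment classes by locating the distribution and then integrating its tails on a geometric grid. Our estimators share that structure. Our benchmark is the ideal variance of each individual law, and we also control the bias.

Several of our tools are borrowed.

- The scan in Algorithm 1 is probabilistic bisection (Horstein, 1963; Burnashev and Zigangirov, 1974). It is run at the quantile $1/e$, which achieves the capacity of the Poisson channel (Kabanov, 1978; Wyner, 1988).
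- Gretta and Price (2023) obtain capacity-optimal noisy binary search at a constant target probability. We use their theorem to locate class boundaries.
- Correcting one random block and reweighting is in the spirit of Rhee and Glynn (2015).
- Our lower bounds adapt the change of measure used in strong converses and the Cramér–Rao argument.

Iterated-logarithm costs are familiar in sequential analysis (Farrell, 1964), and Derumigny and Schmidt-Hieber (2023) prove bias–variance lower bounds in other models. The contribution here is the exact trade-off in the table.

## 3 Notation and Problem Setups

### 3.1 Main Setup

Let $X\sim\mathrm{Unif}[0,1]$. After a quantile transformation, this covers any score with a known continuous distribution. A request at $x$ returns an independent draw of $Y$ given $X=x$. An estimator makes at most $N$ adaptive, possibly randomized requests and returns an estimate $\hat\mu$ of $\mu=\mathbb E[Y]$.

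**Assumption 1 (Monotone law).** For $j=1,\dots,k$, the function $\eta_j(x)=\Pr(Y\ge j\mid X=x)$ is nondecreasing.

Expanding $Y=\sum_j\mathbf 1\{Y\ge j\}$ gives
$$\sigma^2(x):=\operatorname{Var}(Y\mid X=x)=\sum_{i,j}\big(\eta_i(x)\wedge\eta_j(x)\big)\big(1-\eta_i(x)\vee\eta_j(x)\big).\tag{1}$$
Put $V=(\int_0^1\sigma)^2$. Strata with masses $P_g$ and standard deviations $\sigma'_g$ have Neyman variance $(\sum_gP_g\sigma'_g)^2/N$. This is at least $V/N$, and it tends to $V/N$ along increasingly fine interval partitions. Also $V\le\int\sigma^2\le\nu$, where $\nu$ is the least squared loss of a classifier.

Fix $k$ and a remainder $r=e^{-L}$, where $L=L_N$ satisfies
$$L/\log N\to\infty,\qquad L/N\to0.$$
The **price** of $\hat\mu$ is the least $K\in[0,\infty]$ such that
$$\mathbb E(\hat\mu-\mu)^2\le KV/N+r\quad\text{for every monotone law}.$$
The estimator has **bias level** $b$ if
$$(\mathbb E\hat\mu-\mu)^2\le(b\log L)V/N+r\quad\text{for every monotone law}.$$

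Logarithms are natural. The symbols $o(\cdot)$, $O(\cdot)$ and $\lesssim$ refer to $N\to\infty$. They may depend on $k$ and on fixed tuning parameters, but they are uniform over laws. We often use $N^{O(1)}r^2=o(r)$.

### 3.2 Setup for the Subroutine, TailSearch

Given boundary estimates $t_1,\dots,t_k\in[0,1]$, define $2k$ **rays** $\alpha=(j,\pm)$ with lengths $d_{j,-}=t_j$ and $d_{j,+}=1-t_j$. For $0\le u\le d_\alpha$, put
$$f_{j,-}(u)=\eta_j(t_j-u),\qquad f_{j,+}(u)=1-\eta_j(t_j+u),$$
and put $f_\alpha(u)=0$ for $u>d_\alpha$. Each $f_\alpha$ is nonincreasing.

A **probe** of ray $\alpha$ at distance $u$ costs at most one label. It is a **hit** if that label has $Y\ge j$ on a left ray, or $Y<j$ on a right ray. Probes beyond $d_\alpha$ are misses. A hit thus has probability $f_\alpha(u)$. With $I_\alpha=\int f_\alpha$,
$$\mu=\sum_j(1-t_j+I_{j,-}-I_{j,+}).\tag{2}$$

## 4 Algorithms and Performance Guarantees

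We begin with the subroutine. All proofs are in the Appendix.

### 4.1 Subroutine: TailSearch

TailSearch finds a distance beyond which hits are rare on every ray. It works with the **position** $\log u$ of a probe.

> **Algorithm 1: TailSearch**
>
> **Input:** a block $[u_0,u_1]$ and a rate $q$.
>
> Put $\ell=\log(u_1/u_0)$, $R=\lceil(\log\ell)^{1/3}\rceil$, $m=(\ell+2)^{1/R}$ and $\tilde q=1-e^{-q}$. Record probes beyond $u_1$ as misses. Start with $[a,a+h]=[\log u_0-2,\log u_1]$. All rays are live, and one is current. While $h>1$, make the following pass.
>
> 1. **Scan.** Put the uniform density on $[a,a+h]$. Repeat the following $n_1=\lceil e(\log m+R)/\tilde q\rceil$ times. Probe the current ray at the position with mass $1/e$ above it. After a hit, delete the mass below that position. After a miss, multiply the density above it by $e^{-q}$. Renormalize.
> 2. Let $a'$ be the highest hit of this scan, or $a$ if there was none.
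> 3. **Check.** Probe every other live ray $\lceil R/q\rceil$ times at $a'+h/m$. If some ray hits, retire the current ray and make one that hit current. Otherwise replace $[a,a+h]$ by $[a',a'+h/m]$.
>
> **Output:** $U$, equal to $e$ times the largest distance of any hit, or $0$ if there was none.

**Theorem 1.** Suppose $\ell\to\infty$ and $\log\ell=o(n)$. For a suitable $q$ depending only on $n,\ell,k$, TailSearch makes at most $n$ probes. For every ray $\alpha$ and every $u\in[u_0,u_1]$, it satisfies
$$f_\alpha(u)\sqrt{\Pr(U<u)}\le(e+o(1))\frac{\log\ell}{n}.$$

Searching the rays separately would lose a factor $2k$. The check avoids this, because a ray that has been overtaken is never needed again.

### 4.2 Estimators with Controlled Bias

> **Algorithm 2: Truncated estimator**
>
> **Input:** a budget $N$ and a fraction $\tau\in(0,1)$.
>
> 1. Find $t_1,\dots,t_k$ with $O(L)$ labels (Lemma 1).
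> 2. Run TailSearch on $[r,1]$ with $\lfloor\tau N\rfloor$ labels, obtaining $U$.
> 3. Divide the remaining labels equally among the rays. Compute an estimate $\hat I_\alpha$ of the integral of $f_\alpha$ over $[0,U\wedge d_\alpha]$ (Lemma 2).
>
> **Output:** expression (2) with $\hat I_\alpha$ in place of $I_\alpha$, clipped to $[0,k]$.

**Theorem 2.** For fixed $\tau$, Algorithm 2 has price at most $(e/\tau+o(1))\log L$.

The leading term comes from the tails that Algorithm 2 discards. The next algorithm recovers part of them.

> **Algorithm 3: Block-corrected estimator**
>
> **Input:** a budget $N$ and parameters $\gamma,\tau\in(0,1)$.
>
> 1. Run Algorithm 2 with budget $\lfloor(1-\tau)N/2\rfloor$ and fraction $1/2$. Keep $t_j$, $U$ and $\hat I_\alpha$.
> 2. Divide $[r,1]$ into $M=\lceil L^{1-\gamma}\rceil$ blocks of equal logarithmic length, and choose a block $B$ uniformly.
> 3. Run TailSearch on $B$ with $\lfloor\tau N\rfloor$ labels, obtaining $U_B$.
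> 4. Divide the remaining labels equally among the rays. Use Lemma 2 to estimate the integral of $f_\alpha$ over $A_{\alpha,B}=B\cap(U,U_B]\cap[0,d_\alpha]$. Let $C_\alpha$ be $M$ times this estimate.
>
> **Output:** expression (2) with $(\hat I_\alpha+C_\alpha)\wedge d_\alpha$ in place of $I_\alpha$.

**Theorem 3.** Fix $0<b<e$, $0<\gamma<b/e$ and $e\gamma/b<\tau<1$. For large $N$, Algorithm 3 takes values in $[0,k]$, has bias level $b$, and has price $O(L^{1-\gamma}\log^2L)$.

*Result intuition.* At bias level $b$, bands with $Nq\le b\log L$ may be ignored. A band at this limit supplies about $Nq/e$ nats of information, enough to search $L^{b/e}$ scales. The chance that the chosen block contains the right scale is then $L^{b/e-1}$, and reweighting inflates the variance by its reciprocal.

The exponent cannot be improved.

**Theorem 4 (Lower bound under a bias constraint).** Fix $0<b<e$. Every nonnegative estimator with bias level $b$ has price at least $L^{1-b/e-o(1)}$. Consequently, every estimator has price at least $(e-o(1))\log L$.

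### 4.3 Unbiased Estimators

**Theorem 5.** For each fixed $\varepsilon\in(0,1)$, there is an estimator that is unbiased under every monotone law and has price at most $(1+o(1))\,kL/(2(1-\varepsilon))$.

This estimator samples with density inversely proportional to the distance from the estimated boundaries, so it covers every scale on every ray. The next theorem shows that this expense is necessary.

**Theorem 6 (Lower bound for unbiased estimators).** Every estimator that is unbiased under all monotone laws has price at least $(k/2-o(1))L$.

Letting $\tau\uparrow1$, $\gamma\uparrow b/e$ and $\varepsilon\downarrow0$ in Theorems 2, 3 and 5 gives the table in Section 1.1.

## 5 Illustration

We evaluate the bounds analytically on two models simulated by MGH, using their remainder. For a threshold with labels flipped at rate $\nu$, we have $V=\nu(1-\nu)$. Theorem 2 then agrees with their rate up to a logarithm.

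For the logit model $\eta_1(x)=(1+e^{-(x-1/2)/s})^{-1}$, as $s\to0$,
$$\nu\sim2s\log2,\qquad V\sim\pi^2s^2.$$
Their leading term has order $s/N$, while that of Theorem 2 has order $s^2(\log N)/N$. At $s=1/N$, these are $N^{-2}$ and $N^{-3}\log N$. Algorithm 2 uses neither $s$ nor the logistic form.

## Appendix

### Proofs

**Proof of Theorem 1.** The interval shrinks $R$ times and fewer than $2k$ rays are retired. So there are at most $R'=R+2k$ passes. As $q\to0$ and $\ell\to\infty$, the number of probes is at most
$$R'\big(n_1+2k\lceil R/q\rceil\big)=(e+o(1))(\log\ell)/q.$$
Hence some $q=(e+o(1))(\log\ell)/n$ respects the budget.

Fix $\alpha$ and $u$. Write $\theta=\log u$ and $f_\alpha(u)=\kappa q$. The claim is immediate if $\kappa\le1$, so suppose $\kappa>1$.

*One scan.* Suppose $\alpha$ is current and $\theta\le a+h$. We claim that, conditionally on the past,
$$\Pr(a'+h/m<\theta)\le e^{-(\kappa-1)R}.\tag{3}$$
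Let $n^*$ count the scan's probes at positions at most $\theta$, and let $s$ count the hits among them. On the event in (3), the interval $[\theta-h/m,\theta]$ lies in $[a,a+h]$ and above every hit.

Each hit multiplies the density on this interval by $e$. Each miss has normalizing constant $1-\tilde q/e\le e^{-\tilde q/e}$. The final density on the interval is therefore at least
$$h^{-1}\exp\{s-q(n^*-s)+(n_1-s)\tilde q/e\}\ge(m/h)\exp\{s-qn^*+R\}.$$
Its integral is at most one, so $qn^*-s\ge R$.

Put $\lambda=\kappa-1$. A probe counted by $n^*$ hits with probability $p\ge\kappa q$, and $1-e^{-\lambda}\ge\lambda/(1+\lambda)$. Thus
$$e^{\lambda q}\big(1-p(1-e^{-\lambda})\big)\le1.$$
It follows that $\exp\{\lambda(qn^*-s)\}$ evolves as a supermartingale, and Markov's inequality gives (3).

*All passes.* Consider the following invariant: either some hit has occurred at a position at least $\theta$, or $\alpha$ is live and $\theta\le a+h$. It holds initially. Suppose a pass starts with the second alternative.

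- If $\alpha$ is current, then outside the event in (3) the check takes place at a position at least $\theta$. Either outcome of the check preserves the invariant.
- If $\alpha$ is not current, it stays live. The invariant can fail only if the check takes place below $\theta$ and all probes of $\alpha$ miss. This has probability at most $e^{-\kappa R}$.

At termination $h=1$. Under the second alternative, $a\ge\theta-1$ exceeds the initial value of $a$, so $a$ is the position of a hit. Both alternatives therefore give $U\ge u$, and
$$\Pr(U<u)\le\min\{1,R'e^{-(\kappa-1)R}\}.$$
Let $\kappa_0=1+(\log R')/R=1+o(1)$. For $R\ge2$, the function $\kappa^2e^{-(\kappa-\kappa_0)R}$ decreases on $[\kappa_0,\infty)$. Hence $\kappa^2\Pr(U<u)\le\kappa_0^2$. ∎

The upper bounds need four lemmas.

**Lemma 1.** With $O(L)$ labels one can choose $t_1,\dots,t_k$ so that, with probability at least $1-r^2$,
$$f_\alpha(u)\le3/4\quad\text{for all }\alpha\text{ and all }u\ge r.\tag{4}$$

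*Proof.* We use Theorem 1.1 of Gretta and Price (2023), with target $1/2$ and tolerance $1/5$. Given coins with head probabilities $0=p_1\le\dots\le p_n=1$, their algorithm uses $O(\log(n/\delta))$ flips. With probability at least $1-\delta$, it returns an $i$ such that $[p_i,p_{i+1}]$ meets $(0.3,0.7)$.

Apply this to $\eta_j$ on a grid of $[0,1]$ with $O(1/r)$ points and spacing at most $r$. Add artificial coins with probabilities $0$ and $1$ at the ends, and take $\delta=r^2/k$. Let $t_j$ be the location of a genuine coin among $i$ and $i+1$. Monotonicity gives (4). ∎

By (1), $\eta_j(1-\eta_j)\le\sigma^2$. So (4) implies
$$\int\sqrt{f_\alpha}\le H:=2\sqrt V+\sqrt N\,r,\qquad I_\alpha\le\tfrac34d_\alpha+r.\tag{5}$$

**Lemma 2.** Let $f$ be a nonincreasing hit probability on an interval $A$. With $n\ge4$ probes, one can form a nonnegative unbiased estimate of $\int_Af$ with variance
$$\lesssim n^{-1}\Big(\int_A\sqrt f\Big)^2+n^{-2}|A|^2.$$

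*Proof.* If $|A|=0$, return zero. Otherwise translate $A$ to $[0,h]$, and let $n'=2^D$ be the largest power of two with $2n'\le n$. Divide $A$ into the cells $(2^{-i}h,2^{1-i}h]$ for $1\le i\le D$, and the cell $[0,h/n']$. Let $w_i$ be the length of a cell and $p_i$ the average of $f$ on it.

Make $n_i=n'w_i/h$ uniform probes in cell $i$. If $S_i$ of them hit, put $\hat p_i=(S_i+1)/n_i$. Then $\mathbb E\hat p_i=p_i+1/n_i$. The binomial bound $(n_i+1)p_i\,\mathbb E(S_i+1)^{-1}\le1$ gives $\mathbb E[p_i/\hat p_i]\le1$.

Make $n'$ further probes, each uniform in a cell chosen with probability $\pi_i\propto w_i\sqrt{\hat p_i}$. Average the values $(w_i/\pi_i)\mathbf 1\{\text{hit}\}$. This estimate is conditionally unbiased. By Cauchy–Schwarz and Minkowski, $n'$ times its variance is at most
$$\mathbb E\Big[\sum_iw_i\sqrt{\hat p_i}\cdot\sum_i\frac{w_ip_i}{\sqrt{\hat p_i}}\Big]\le\Big(\sum_iw_i\sqrt{p_i}+\sum_i\frac{w_i}{\sqrt{n_i}}\Big)^2.$$
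The second sum is at most $3h/\sqrt{n'}$. For a cell $(w,2w]$, monotonicity gives $w\sqrt{p_i}\le2\int_{w/2}^w\sqrt f$. So the first sum is at most $2\int_A\sqrt f+h/n'$. ∎

**Lemma 3.** Assume (4). Partition $[r,1]$ into one or more blocks of logarithmic length greater than $3$. If TailSearch makes at most $N$ probes on each block, its outputs satisfy $\sum_B\mathbb EU_B^2\lesssim NH^2$.

*Proof.* For $B=[u_0,u_1]$, the value $U_B^2$ is at most $e^2$ times the sum of the squared distances of all hits. Hence
$$\mathbb EU_B^2\le e^2N\max_\alpha\sup_{e^{-2}u_0\le u\le u_1}u^2f_\alpha(u)\le4e^2N\sum_\alpha\Big(\int_{e^{-3}u_0}^{u_1}\sqrt{f_\alpha}\Big)^2,$$
where we used $u\sqrt{f_\alpha(u)}\le2\int_{u/2}^u\sqrt{f_\alpha}$. The enlarged intervals cover almost every point at most twice. Sum over blocks and apply (5). ∎

**Lemma 4.** Assume (4) and $4k^2q<1$. Put $T_\pm(q)=\sum_j\int_r^1(f_{j,\pm}\wedge q)$. Then
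$$T_-(q)^2+T_+(q)^2\le\frac{qV}{1-4k^2q}.$$

*Proof.* Fix $x$, and let $J_-=\{j:x\le t_j-r\}$ and $J_+=\{j:x\ge t_j+r\}$. Put $p_j=\eta_j(x)$ on $J_-$ and $p_j=1-\eta_j(x)$ on $J_+$, so that $p_j\le3/4$. With $a_\pm(x)=\sum_{j\in J_\pm}(p_j\wedge q)$, we have $T_\pm=\int_0^1a_\pm$.

If some $p_j>4k^2q$, then $\sigma^2(x)\ge p_j/4>k^2q$. In this case $a_-^2+a_+^2\le k^2q^2\le q\sigma^2$.

Otherwise, take $i,j$ both in $J_-$ or both in $J_+$. The $(i,j)$ term of (1) equals $(p_i\wedge p_j)(1-p_i\vee p_j)$, which is at least $(1-4k^2q)(p_i\wedge p_j)$. Also $(p_i\wedge q)(p_j\wedge q)\le q(p_i\wedge p_j)$, and all terms of (1) are nonnegative.

In both cases $a_-^2+a_+^2\le q\sigma^2/(1-4k^2q)$. Take square roots, integrate, and use the triangle inequality in $\mathbb R^2$. ∎

In the next two proofs the estimators take values in $[0,k]$. Failure of (4) therefore contributes $O(r^2)$ to both the mean squared error and the absolute bias. We condition on boundaries that satisfy (4).

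**Proof of Theorem 2.** Put $\xi_\alpha=\hat I_\alpha-\int_0^Uf_\alpha$. Given $U$, it has mean zero. Lemmas 2 and 3 give
$$\mathbb E\xi_\alpha^2\lesssim\min\{H^2,d_\alpha^2\}/N.\tag{6}$$
Let $W_\pm=\sum_j\int_U^\infty f_{j,\pm}\ge0$. Clipping cannot increase the error, so the mean squared error is at most
$$O(H^2/N)+\mathbb E(W_--W_+)^2\le O(H^2/N)+\mathbb EW_-^2+\mathbb EW_+^2.$$
By Minkowski's integral inequality and Theorem 1,
$$\|W_\pm\|_2\le\sum_j\int_0^1f_{j,\pm}(u)\sqrt{\Pr(U<u)}\,du\le kr+T_\pm(q),$$
where $q=(e+o(1))(\log L)/(\tau N)\to0$.

Apply Lemma 4 and the inequality $(x+y)^2\le(1+1/N)x^2+(1+N)y^2$. The mean squared error is then at most $(1+o(1))qV+O(V/N)+O(Nr^2)$, as required. ∎

**Proof of Theorem 3.** Each final ray estimate lies in $[0,d_\alpha]$, so each summand of (2) lies in $[0,1]$. This proves the claim about the range.

*Mean squared error.* Fix a ray and drop its index. For the analysis, let $U_B$ be generated for every block, although only one is observed. The sets $A_B$ are disjoint up to endpoints and lie in $S=(U,\infty)\cap[r,d]$. Lemma 2 gives
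$$\mathbb EC^2\lesssim M\,\mathbb E\Big[\Big(\int_Sf\Big)^2+\frac1N\Big(\int_S\sqrt f\Big)^2+\frac1{N^2}\sum_B|A_B|^2\Big].$$
By Theorem 1, for $u\in[r,1]$,
$$f(u)\Pr(U<u)\le f(u)\sqrt{\Pr(U<u)}\le q_0,\qquad q_0=O((\log L)/N).$$
Minkowski's inequality therefore gives
$$\Big\|\int_Sf\Big\|_2\le\min\{\sqrt{q_0}H,\ q_0d\},\qquad\Big\|\int_S\sqrt f\Big\|_2\le\min\{H,\ \sqrt{q_0}d\}.$$
Lemma 3 and disjointness give $\sum_B\mathbb E|A_B|^2\lesssim\min\{NH^2,d^2\}$. Altogether,
$$\mathbb EC^2\lesssim M\log^2L\cdot\min\{H^2/N,\ d^2/N^2\}.\tag{7}$$

Now $|\hat I+C-I|\le|\xi|+C+r+\int_Sf$. Since $I\le d$, capping at $d$ cannot increase the error. The total mean squared error is thus $O(M(\log^2L)H^2/N)$, which gives the stated price.

*Bias before capping.* Let $B(u)$ be the block containing $u$. The factor $M$ cancels the probability of choosing a block, so
$$0\le I-\mathbb E(\hat I+C)\le r+\int_r^1f(u)\Pr(U_{B(u)}<u)\,du\le r+\int_r^1(f\wedge q).$$
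Here $q=(e\gamma/\tau+o(1))(\log L)/N$, by Theorem 1 with $\ell=L/M\sim L^\gamma$. Left and right rays enter (2) with opposite signs. By Lemma 4, the total absolute bias before capping is at most
$$kr+\max\{T_-(q),T_+(q)\}\le kr+\sqrt{(1+o(1))qV}.$$

*Effect of capping.* There is none if $d=0$. Otherwise (5) gives
$$\hat I+C-d\le(\xi-d/8)+(C-d/8)+r.$$
For $y>0$ we have $(x-y)_+\le x^2/(4y)$. Bounding the minima in (6) and (7) by geometric means, we get
$$\mathbb E(\hat I+C-d)_+\le r+\frac{2(\mathbb E\xi^2+\mathbb EC^2)}d\lesssim r+\frac HN+\frac{MH\log^2L}{N^{3/2}}\lesssim\frac H{\sqrt N}.$$
The last step uses $M\log^2L=o(N)$.

The absolute bias is therefore at most $\sqrt{(e\gamma/\tau+o(1))(\log L)V/N}+O(r)$. Since $e\gamma/\tau<b$, the estimator has bias level $b$ for large $N$. ∎

**Proof of Theorem 4.** We may assume that the price $K$ is finite and that exactly $N$ requests are made. Fix $a\in(b,e)$ and $\varepsilon\in(0,1)$. Put $T=a\log L$ and $q=T/N$, so that $Nq^2\to0$.

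Let $P_{w,z}$ describe the experiment in which $Y\in\{0,1\}$ and $\eta_1(x)=z\mathbf 1\{x\ge1-w\}$. This law has $\mu=wz$ and $V\le w^2z$. We use $w\in[e^{-L/4},1]$, for which $r/(wq)^2\to0$ uniformly.

Put $Z_w=\hat\mu/(wq)\ge0$, $c=(1-\sqrt{b/a})/2$ and $K'=K+3$. For large $N$, the bias and price bounds give
$$\mathbb E_{w,q}Z_w\ge c,\qquad\mathbb E_{w,(1+\varepsilon)q}Z_w\le4,\qquad\mathbb E_{w,q}Z_w^2\le K'.\tag{8}$$
Let $s$ be the number of ones observed and $n_w$ the number of requests in $[1-w,1]$. Define
$$F_w=\{s\le qn_w+2\varepsilon T\}.$$

*Transcripts outside $F_w$ contribute little.* The request rules cancel in likelihood ratios. On $F_w^c$,
$$\log\frac{dP_{w,(1+\varepsilon)q}}{dP_{w,q}}\ge s\log(1+\varepsilon)-\varepsilon qn_w-O(Nq^2)\ge\frac{\varepsilon^2T}2-o(1),$$
using $\log(1+\varepsilon)\ge\varepsilon-\varepsilon^2/2$ and $qn_w\le T$. Since $Z_w\ge0$, the second bound in (8) gives $\mathbb E_{w,q}[Z_w;F_w^c]=o(1)$.

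The events $\{Z_w<c/4\}$ and $\{Z_w>4K'/c\}$ each contribute at most $c/4$ to $\mathbb E_{w,q}Z_w$. So the event
$$E_w=F_w\cap\{c/4\le Z_w\le4K'/c\}$$
contributes at least $c/4$. By Cauchy–Schwarz,
$$P_{w,q}(E_w)\ge c^2/(16K').\tag{9}$$

*Counting scales.* Let $Q$ describe the experiment in which all answers are independent Bernoulli$(q/e)$ variables. On $F_w$ we have $s\le3T$, and so
$$\frac{dP_{w,q}}{dQ}\le\frac{e^s(1-q)^{n_w-s}}{(1-q/e)^{N-s}}\le e^{s-qn_w+T/e+o(1)}\le2L^{a/e+2\varepsilon a}.\tag{10}$$

Put $\Gamma=32K'/c^2$, and let $w$ range over the values $1,\Gamma^{-1},\Gamma^{-2},\dots$ that are at least $e^{-L/4}$. There are at least $L/(4\log\Gamma)$ of them. Their events $E_w$ confine $\hat\mu$ to disjoint intervals, so $\sum_wQ(E_w)\le1$. Combining (9) and (10),
$$\frac{L}{4\log\Gamma}\cdot\frac{c^2}{16K'}\le2L^{a/e+2\varepsilon a}.$$
Letting $N\to\infty$, and then $a\downarrow b$ and $\varepsilon\downarrow0$, proves the first claim.

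For the second claim, suppose the price is at most $b\log L$ for some $b<e$ and infinitely many $N$. Clipping to $[0,k]$ does not increase the price. The clipped estimator has bias level $b$, because squared bias is at most mean squared error. This contradicts the first claim. ∎

**Proof of Theorem 5.** Put $V_j=(\int\sqrt{\eta_j(1-\eta_j)})^2$. By (1) and the triangle inequality in $\mathbb R^k$, we have $\sum_jV_j\le V$.

Let $\zeta$ be uniform on $[0,1]$ and independent of the data, and put $Z_j=\int_0^1\mathbf 1\{\eta_j(x)<\zeta\}\,dx$. The distribution function of $Z_j$ equals $\eta_j$ almost everywhere on $[0,1]$. Also $\mathbb EZ_j=1-\int\eta_j$, and Minkowski's inequality gives $\operatorname{Var}(Z_j)\le V_j$.

Apply Theorem 2 to each binary outcome $\mathbf 1\{Y\ge j\}$, with budget $\lfloor\varepsilon N/k\rfloor$ and remainder $r^2$. Let $t_j$ be one minus the resulting estimate. Then
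$$\mathbb E(Z_j-t_j)^2\le(1+o(1))V_j+r^2.$$

Put $\rho=\sqrt r/N$, $g_j(x)=1/\max\{|x-t_j|,\rho\}$ and $g=\sum_jg_j$. Then
$$\int_0^1g\le\bar S:=2k(1+\log(1/\rho))=(k+o(1))L.$$
Let $\hat y(x)=\sum_j\mathbf 1\{x\ge t_j\}$. Draw the remaining $n\ge(1-\varepsilon)N$ requests independently with density $g/\int g$, and return
$$\hat\mu=\int\hat y+\frac{\int g}{n}\sum_{i=1}^n\frac{Y_i-\hat y(X_i)}{g(X_i)}.$$
This estimate is unbiased given the $t_j$.

With $D_j=|\mathbf 1\{Y\ge j\}-\mathbf 1\{x\ge t_j\}|$, Cauchy–Schwarz gives $(Y-\hat y(x))^2/g(x)\le\sum_jD_j/g_j(x)$. For fixed $t$, Fubini's theorem gives
$$\int_0^1|x-t|\,\big|\eta_j(x)-\mathbf 1\{x\ge t\}\big|\,dx=\tfrac12\mathbb E(Z_j-t)^2.$$
Therefore
$$\operatorname{Var}(\hat\mu)\le\frac{\bar S}n\sum_j\Big(\tfrac12\mathbb E(Z_j-t_j)^2+2\rho^2\Big)\le\frac{(k+o(1))L}{2(1-\varepsilon)}\cdot\frac VN+o(r).\qquad∎$$

**Proof of Theorem 6.** Assume again that the price $K$ is finite and that exactly $N$ requests are made. Start from the noiseless law $Y=\sum_j\mathbf 1\{X\ge t_j\}$ with $t_j=j/(k+1)$, and call its mean $\mu_0$. Under this law, the estimator's random seed $\omega$ determines its requests $x_1,\dots,x_N$ and its output $T_0$. Since $V=0$, we have $\mathbb E(T_0-\mu_0)^2\le r$.

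Let $\lambda$ be the product of the law of $\omega$ and counting measure on $i\in\{1,\dots,N\}$. It has total mass $N$.

Fix a ray $(j,\pm)$ and $0<w\le w_1:=1/(3k+3)$. Perturb the law as follows.

- On a left ray, raise the label by one with probability $q$ on $[t_j-w,t_j)$.
- On a right ray, lower the label by one with probability $q$ on $[t_j,t_j+w]$.

The perturbed law is monotone and has $V\le w^2q$. Its mean is $\mu=\mu_0+\iota qw$, where $\iota=1$ on a left ray and $\iota=-1$ on a right ray.

Put $u(\omega,i)=|x_i-t_j|$ if $x_i$ lies in the perturbed interval for $w=w_1$, and $u(\omega,i)=\infty$ otherwise. When $u<\infty$, let $T_i$ be the output if only the $i$th answer is perturbed, and put $g=\iota(T_i-T_0)$.

*First moment.* For each seed there are at most $2^N$ possible answer sequences, and each has probability at least $2^{-N}$ when $q=1/2$. The sum of the absolute outputs over these sequences is therefore integrable, and $\mathbb E\hat\mu$ is a polynomial in $q$. Its linear coefficient is $\int_{u\le w}(T_i-T_0)\,d\lambda$. Unbiasedness gives
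$$\int_{u\le w}g\,d\lambda=w\qquad(0<w\le w_1).\tag{11}$$

*Second moment.* Take $q=N^{-2}$ and $w\ge w_0:=N^2\sqrt r$. Each sequence with exactly one perturbed answer has probability at least $q(1-q)^N\ge q(1-1/N)$. The price bound gives
$$\int_{u\le w}(T_i-\mu)^2\,d\lambda\le\frac{Kw^2q/N+r}{q(1-1/N)}\le\frac{K+1/N}{1-1/N}\cdot\frac{w^2}N.$$
Also $\int(T_0-\mu)^2\,d\lambda\le N(\sqrt r+qw)^2\le4w^2/N^3$. By the triangle inequality,
$$G(w):=\int_{u\le w}g^2\,d\lambda\le\frac{K'w^2}N,\qquad K'=(1+o(1))K+o(1).\tag{12}$$

*Summing over scales.* Put $\Lambda=\log(w_1/w_0)=(1/2-o(1))L$. By (11), the image of $g\,d\lambda$ under $u$ is Lebesgue measure on $[0,w_1]$. Cauchy–Schwarz, integration by parts and (12) give
$$\Lambda^2=\Big(\int_{w_0<u\le w_1}\frac gu\,d\lambda\Big)^2\le\lambda(u\le w_1)\int_{(w_0,w_1]}\frac{dG(w)}{w^2}\le\lambda(u\le w_1)\,\frac{K'(1+2\Lambda)}N.$$
The $2k$ perturbed intervals are disjoint, so the masses $\lambda(u\le w_1)$ sum to at most $N$ over the rays. Hence
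$$K'\ge\frac{2k\Lambda^2}{1+2\Lambda}=(k/2-o(1))L.\qquad∎$$

### Additional Notes

**Note 1 (Unlabeled pools).** The lower bounds cover pool-based estimators, which our model can simulate. To run our algorithms on an unlimited pool, fix a grid of mesh at most $r^2$ and answer each request with a fresh pool point from the same cell. This replaces each $\eta_j$ by its cell averages. Monotonicity and the mean are preserved, and by (1) the value of $\sqrt V$ changes by $O(r)$. The upper bounds are therefore unchanged.

**Note 2 (The range restriction).** The first claim of Theorem 4 uses nonnegativity. For signed estimators, omit $F_w$ and let $Q$ have Bernoulli$(q)$ answers, so that $dP_{w,q}/dQ\le(1-q)^{-N}$. The same proof then gives price at least $L^{1-b-o(1)}$ for $b<1$. We have not determined the exact exponent when negative estimates are allowed. The first and last rows of the table involve no range restriction.
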